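# Minimax optimal positive-unlabeled learning without a lower bound on the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification from positive and unlabeled samples (PU learning) when the two sampled densities are Hölder smooth and Tsybakov's margin condition holds. The explicit excess risk bound of Kwon, Kim, Sugiyama and Paik also requires a marginal density bounded away from zero, and smoothness below one. We remove both requirements and determine the minimax excess risk up to constant factors, for every smoothness, margin exponent, dimension and pair of sample sizes. The rate has three regimes, and its exponent jumps at a critical margin exponent. One classifier attains the rate in all regimes without knowing the smoothness or the margin. For smoothness at most one, we also prove an exponential deviation bound for the closed-form kernel classifier of Kwon et al. With a new bandwidth, that classifier is optimal up to the critical exponent.

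## 1 Introduction

In PU learning, a classifier is trained on one sample from the positive class and one unlabeled sample. Unbiased risk estimators for this problem (du Plessis et al., 2014) lead to estimation error bounds over a fixed hypothesis space (Niu et al., 2016; Kiryo et al., 2017). Such bounds leave open how fast the Bayes risk can be approached.

Kwon et al. (2019) addressed this question for a closed-form rule, the weighted maximum mean discrepancy (WMMD) classifier. Let $n$ be the smaller sample size, $d$ the dimension, $\alpha<1$ the Hölder exponent of the densities, and $q$ the margin exponent. Their Theorem 3 bounds the excess risk by a multiple of $n^{-\alpha(1+q)/(2\alpha+d)}$, provided that the marginal density is bounded away from zero on its support.

This proviso is severe. It excludes every density that decays continuously to zero, whether at the edge of the data or between two clusters. Known results for vanishing densities do not fill the gap, because they assume a smooth regression function (Audibert and Tsybakov, 2007; Gadat et al., 2016). A ratio of smooth densities can oscillate rapidly where its denominator is small.

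In this paper, we solve the problem without the proviso. Put $q_*=1/\min(\alpha,1)$. For all $\alpha>0$ and $q\ge0$, the minimax excess risk has exact order $n^{-\beta}$, where

$$
\beta=\begin{cases}
\beta_1:=\dfrac{\alpha(1+q)}{2\alpha+d+q(\alpha+d)} & \text{if } q\le q_*,\\[3mm]
\beta_2:=\dfrac{\alpha}{\alpha+d} & \text{if } q>q_*\text{ and }\alpha\le d,\\[3mm]
\beta_3:=\dfrac{\alpha(1+q)}{2\alpha+q(\alpha+d)} & \text{if } q>q_*\text{ and }\alpha>d.
\end{cases}\tag{1}
$$

The contributions are as follows.

- We bound the excess risk of the WMMD classifier with no lower bound on the density and with exponential confidence (Theorem 1). The rate of Kwon et al. is a special case (Corollary 1).
- We construct two classifiers from a local likelihood estimator. Together they attain (1) with no logarithmic factor (Propositions 1 and 2).
- We prove the matching lower bound, and show that hold-out selection attains it adaptively (Theorem 2, the main result).

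## 2 Preliminaries

This section fixes the model and recalls the bound to be improved.

### 2.1 Problem settings

Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, where $\mathcal X=[0,1]^d$. The class-prior $\pi_+=P(Y=1)\in(0,1)$ is known. We observe independent i.i.d. samples $\{x_i^{\rm p}\}_{i\le n_{\rm p}}$ from $P_{X\mid Y=1}$ and $\{x_i^{\rm u}\}_{i\le n_{\rm u}}$ from $P_X$. Their densities are $p_+$ and $p$, and $n=n_{\rm p}\wedge n_{\rm u}$. With $\eta(x)=P(Y=1\mid X=x)$, put

$$g=2\pi_+p_+-p=(2\eta-1)p,\qquad \Delta=|2\eta-1|.$$

The Bayes classifier is $f^*={\rm sign}(g)$, where ${\rm sign}(0)=-1$. The excess misclassification risk of $f:\mathcal X\to\{\pm1\}$ is $\mathcal E(f)=\int_{\{f\ne f^*\}}|g|$.

Let $k=\lceil\alpha\rceil-1$ and $C_0\ge1$. We write $\mathcal P(\alpha,q)$ for the class of distributions with prior $\pi_+$ that satisfy two conditions.

- **(H)** On $\mathcal X$, the partial derivatives of $p$ and $p_+$ of order at most $k$ are bounded by $L$. Those of order $k$ are $(\alpha-k)$-Hölder with constant $L$.
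- **(M)** $P_X(\Delta\le t)\le C_0t^q$ for all $t>0$.

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $(d,\alpha,q,L,C_0,\pi_+)$. Since $\mathcal E\le1$, upper bounds on rates need only be proved for large $n$.

Write $|A|$ for Lebesgue measure, and let $V(\lambda)=|\{0<p<\lambda\}|\le1$. Condition (M) implies

$$P_X(A)\le C\Big(\int_A|g|\Big)^{q/(1+q)},\tag{2}$$

$$\int_{\{|g|\le t(p+\lambda)\}}|g|\le C_0(2t)^{1+q}+2t\lambda V(\lambda).\tag{3}$$

Inequality (2) is standard (Tsybakov, 2004), and follows by optimizing $P_X(A)\le C_0t^q+t^{-1}\int_A|g|$ over $t$. For (3), treat $\{p\ge\lambda\}$ and $\{p<\lambda\}$ separately.

### 2.2 The WMMD classifier

For a bounded function $\phi$, define

$$\hat G(\phi)=\frac{2\pi_+}{n_{\rm p}}\sum_i\phi(x_i^{\rm p})-\frac1{n_{\rm u}}\sum_i\phi(x_i^{\rm u}),$$

and write $\hat G(A)=\hat G(1_A)$. The centered summands are bounded by $4\|\phi\|_\infty/n$. Since $\pi_+p_+\le p$,

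$$\mathbb E\,\hat G(\phi)=\int\phi g,\qquad {\rm Var}\,\hat G(\phi)\le\frac5n\int\phi^2p.\tag{4}$$

For the Gaussian kernel $K_h(x,y)=\exp(-\|x-y\|^2/(2h^2))$, the WMMD classifier is $\hat f_h(x)={\rm sign}\,\hat G(K_h(x,\cdot))$.

Theorem 3 of Kwon et al. (2019) takes $\alpha<1$ and $h=n^{-1/(2\alpha+d)}$. It states that $\mathcal E(\hat f_h)\le Cn^{-\alpha(1+q)/(2\alpha+d)}$ with probability at least $1-1/n_{\rm p}-1/n_{\rm u}$. Their assumptions (A1), (A2) and (A4) imply (H) and (M). Their remaining assumption is

- **(A3)** $p\ge p_{\min}>0$ on the support of $P_X$.

They state Hölder continuity on all of $\mathbb R^d$, where no continuous density satisfies (A3). We therefore impose smoothness on $\mathcal X$ only. Our lower bounds hold under either convention.

## 3 The WMMD classifier with a vanishing density

In this section, (A3) is replaced by a term that measures the region of low density. The proofs are in Appendix A.

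**Theorem 1 (Excess risk bound for the WMMD classifier).** *Let $\alpha\le1$, $P\in\mathcal P(\alpha,q)$ and $h,\lambda\in(0,1]$. Put*

$$t=\max\{h^\alpha/\lambda,\ (n\lambda h^d)^{-1/2}\},\qquad \varepsilon=t^{1+q}+t\lambda V(\lambda).$$

*Then $\mathbb E\,\mathcal E(\hat f_h)\le C\varepsilon$. For every $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\mathcal E(\hat f_h)\le C\big\{\varepsilon+(\tau/n)^{(1+q)/(2+q)}\big\}.$$

The level $\lambda$ enters only the analysis. Two choices of it give explicit rates.

**Corollary 1.** *Let $\alpha\le1$ and $P\in\mathcal P(\alpha,q)$.*

*(a) If $h=n^{-\beta_1/\alpha}$, then $\mathcal E(\hat f_h)\le Cn^{-\beta_1}$, both in expectation and with probability at least $1-\exp(-h^{-d})$.*

*(b) Suppose that (A3) holds, let $h=n^{-1/(2\alpha+d)}$, and allow $C$ to depend on $p_{\min}$. Then $\mathcal E(\hat f_h)\le Cn^{-\alpha(1+q)/(2\alpha+d)}$ in expectation. This bound holds with probability at least $1-\exp(-n^{(d-\alpha q)/(2\alpha+d)})$ if $\alpha q<d$, and at least $1-1/n$ if $\alpha q>d$.*

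In the remaining case $\alpha q=d$ of (b), Theorem 1 gives confidence $1-1/n$ at the cost of a factor $(\log n)^{(1+q)/(2+q)}$. The uniform density bound of Jiang (2017), on which Kwon et al. rely, carries a factor $\sqrt{\log n}$ that their statement omits. Our proof uses no uniform bound.

## 4 A minimax optimal classifier via local likelihood

We now treat all $\alpha$ and $q$. The first subsection extends the rate $n^{-\beta_1}$ to every smoothness, the second improves it for $q>q_*$, and the third proves optimality. The lemmas and propositions of this section are proved in Appendix B.

### 4.1 A plug-in classifier for every smoothness

Let $\Pi_k$ be the space of polynomials of degree at most $k$, and let $D=\dim\Pi_k$. Dyadic cubes are half-open, and a cube $Q$ of level $j$ has side $r_Q=2^{-j}$. Write $H_Q^2(a,b)=\int_Q(\sqrt a-\sqrt b)^2$.

Let $\mu_N$ be the empirical measure of $N$ independent points with density $u$. Given a *floor* $\lambda>0$, let $\hat s$ maximize

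$$\ell(s)=\int_Q\log s\,d\mu_N+\int_Q(\lambda\log s-s)\,dx\tag{5}$$

over $\{s\in\Pi_k:s\ge\lambda/2\text{ on }Q\}$. The criterion is strictly concave and tends to $-\infty$ at infinity, so $\hat s$ exists and is unique. It estimates $u+\lambda$.

**Lemma 1 (Local likelihood).** *There is $C_1=C_1(d,k)$ with the following property. Suppose that $s_0\in\Pi_k$ and $\sup_Q|s_0-u-\lambda|\le\delta\le\lambda/2$. Then, for every positive $\rho\ge\delta^2|Q|/\lambda$,*

$$\mathbb P\{H_Q^2(\hat s,s_0)>C_1\rho\}\le C_1(N\rho)^{-2}.$$

*Consequently, $\mathbb E\,H_Q^2(\hat s,u+\lambda)\le C(\delta^2|Q|/\lambda+1/N)$.*

The constants do not depend on $\lambda$ or on how much $u$ varies within $Q$. This is what avoids logarithmic factors below.

On each dyadic cube of side $h$, compute $\hat s_{\rm u}$ from the unlabeled sample with floor $\lambda$, and $\hat s_{\rm p}$ from the positive sample with floor $\lambda/(2\pi_+)$. Define $\hat f_{\rm pl}={\rm sign}(2\pi_+\hat s_{\rm p}-\hat s_{\rm u})$.

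**Proposition 1.** *Let $\alpha>0$, $q\ge0$ and $t=n^{-\beta_1/(1+q)}$. If $\lambda\asymp t^q$ and $h^\alpha\asymp t^{1+q}$, then $\mathbb E\,\mathcal E(\hat f_{\rm pl})\le Cn^{-\beta_1}$ on $\mathcal P(\alpha,q)$.*

### 4.2 A cluster classifier beyond the critical margin

A large margin exponent forces the Bayes rule to be constant on clusters. The next lemma is a version of Proposition 3.4 of Audibert and Tsybakov (2007).

**Lemma 2.** *If $q>q_*$ and $P\in\mathcal P(\alpha,q)$, then on each connected subset of $\{p>0\}$, either $g\ge0$ or $g\le0$.*

These clusters can be infinitely many, and their closures can touch. We therefore look, at every scale, for pieces on which the data certify that $p>0$.

We use Auerbach's maximal determinant argument in the following form.

> **(Au)** A nonempty compact subset $\mathcal K$ of a $D$-dimensional function space contains $v_1,\dots,v_D$ such that $|v|\le\sum_i|v_i|$ pointwise for every $v\in\mathcal K$.

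To see this, choose from $\mathcal K$ a basis of its span with the largest absolute determinant. By Cramer's rule, every element of $\mathcal K$ has coordinates in $[-1,1]$. Pad the list with elements of $\mathcal K$ if the span has smaller dimension. Ties are broken lexicographically.

Given $Q$ and $\lambda$, compute $\hat s$ from $N$ unlabeled points. Apply (Au) to

$$\mathcal K_Q=\{v\in\Pi_k:\ \hat s+v\ge0\text{ on }Q,\ \ H_Q^2(\hat s+v,\hat s)\le C_1\lambda|Q|\}.$$

With $C_2$ as in the next lemma, set $A_Q=\emptyset$ if $\sup_Q\hat s<C_2\lambda$. Otherwise set

$$A_Q=\{x\in Q:\ \hat s(x)>3\lambda,\ \ 2D|v_i(x)|\le\hat s(x)\text{ for all }i\}.$$

**Lemma 3 (Certified regions).** *There are constants $C_2,C_3$ and positive integers $M,m$, depending only on $(d,k)$, for which the following hold.*

*(a) $A_Q$ has at most $M$ connected components. It is either empty or contains a dyadic cube of side $2^{-m}r_Q$.*

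*(b) Suppose that $p$ is uniformly within $\lambda/2$ of an element of $\Pi_k$ on $Q$. Then, with probability at least $1-C_3/(N\lambda|Q|)$,*

$$p>0\text{ on }A_Q\quad\text{and}\quad P_X(Q\setminus A_Q)\le C_3\lambda|Q|.\tag{6}$$

Given a depth $J$ and floors $\lambda_0,\dots,\lambda_J$, the cluster classifier $\hat f_{\rm cl}$ is built in three steps.

1. From half of the unlabeled sample, compute $A_Q$ with floor $\lambda_j$ for every dyadic cube $Q$ of level $j\le J$.
2. From each component of $A_Q$, remove all $A_{Q'}$ with $Q'\supsetneq Q$. The nonempty remainders are the *cells* of $Q$. All cells are pairwise disjoint.
3. Label each cell $S$ by ${\rm sign}\,\hat G(S)$, computed from the remaining data. Label all other points $-1$.

For $\alpha\le1$ the polynomials are constants, and each $A_Q$ is $Q$ or $\emptyset$. The rule is then a dyadic histogram that stops splitting a cube once its unlabeled count reaches a threshold.

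Fix $B=B(d,\alpha,L)\ge1$ such that, under (H), Taylor remainders on cubes of side $r$ are at most $Br^\alpha/2$.

**Proposition 2.** *Let $q>q_*$. Suppose that $2^{-J}\asymp n^{-1/(\alpha+d)}$ and $B\le2^{j\alpha}\lambda_j\le4B$ for $j\le J$. Then $\mathbb E\,\mathcal E(\hat f_{\rm cl})\le Cn^{-\beta}$ on $\mathcal P(\alpha,q)$.*

### 4.3 The exact minimax rate

Let $m_n=\lceil\log_2n\rceil$. On half of each sample, train the following candidates, with the degree and the integers $i,J$ ranging over $\{0,\dots,m_n\}$:

- $\hat f_{\rm pl}$ with $h=2^{-J}$ and $\lambda=2^{-i}$;
- $\hat f_{\rm cl}$ with depth $J$ and $\lambda_j=2^{i-ja}$, for every $a\in m_n^{-1}\{1,\dots,m_n^2\}$.

Let $\hat f_{\rm ad}$ be the candidate that maximizes $\hat G(\{f=1\})$ on the other halves. For $n<4$, set $\hat f_{\rm ad}=-1$. This classifier does not depend on $\alpha$, $q$, $L$ or $C_0$.

**Theorem 2 (Minimax excess risk).** *Let $d\ge1$, $\alpha>0$ and $q\ge0$, and define $\beta$ by (1). There is $L_0=L_0(d,\alpha)$ such that, for $L\ge L_0$ and all $n_{\rm p},n_{\rm u}\ge1$,*

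$$c\,n^{-\beta}\ \le\ \inf_{\hat f}\sup_{P\in\mathcal P(\alpha,q)}\mathbb E\,\mathcal E(\hat f)\ \le\ \sup_{P\in\mathcal P(\alpha,q)}\mathbb E\,\mathcal E(\hat f_{\rm ad})\ \le\ C\,n^{-\beta}.$$

*The infimum is over all classifiers built from the two samples. The upper bound holds for every $L$.*

Appendix C contains the proof. The theorem has three consequences.

First, the WMMD classifier with the bandwidth of Corollary 1(a) is minimax optimal when $\alpha\le1$ and $\alpha q\le1$. Second, we have $\beta<\alpha(1+q)/(2\alpha+d)$ whenever $\alpha\le 1$ and $q>0$, so no classifier retains the rate of Kwon et al. once (A3) is dropped. Third, $\beta_1<\beta_2\wedge\beta_3$, so the exponent jumps upward just after $q=q_*$. When $\alpha\le d$, increasing $q$ further does not improve it.

## 5 Related work

**Risk bounds in PU learning:** Coudray et al. (2023) gave nearly minimax bounds for VC classes in the one-sample scheme. Mansouri and Ben-David (2025) studied sample complexity for such classes. In the related label shift problem, Maity et al. (2022) found minimax rates for Hölder class-conditional densities, assuming a marginal density bounded away from zero.

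**Classification with vanishing densities:** Audibert and Tsybakov (2007) obtained the rate $n^{-\alpha(1+q)/((2+q)\alpha+d)}$ when $\eta$ itself is Hölder. Gadat et al. (2016) treated Lipschitz $\eta$ under tail conditions. Our model constrains the densities instead, and its rates are different. Deviation terms of the form in Theorem 1 appear, for supervised learning, in Kerkyacharian et al. (2014). The scale $n^{-\alpha/(\alpha+d)}$ is familiar from density estimation in Hellinger loss and near zeros (Birgé, 1986; Patschkowski and Rohde, 2016). We are not aware of an earlier derivation of (1), even with fully labeled data.

**Cluster methods:** Estimating clusters from inside and labeling them by a vote was analyzed by Rigollet (2007); see also Singh et al. (2008). Rigollet works with separated clusters at a fixed density level, and bounds the risk on that level set. Proposition 2 needs no separation and bounds the whole excess risk.

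**Techniques:** The localization by concavity in Lemma 1 is of the kind used by van de Geer (2000). Counting components through local polynomial approximation is a method of Yomdin; see Yomdin and Comte (2004). Inequality (9) is the usual Carleson packing argument. Hold-out selection under a margin condition is classical (Boucheron et al., 2005), and the lower bound uses Assouad's method.

## 6 Concluding remarks

Smooth densities and a margin condition suffice for explicit rates in PU learning, and (1) gives the best possible ones.

The same rates hold with $n$ positive and $n$ negative examples and a known prior. Such data can simulate PU samples of size $\lfloor n/2\rfloor$, and the divergence bound in Appendix C.2 holds for both class-conditional densities. Missing negative labels therefore cost only a constant factor in this model.

Our results concern statistical rates for a fixed, known prior. We have not optimized the constants or the cost of computing the cells when $\alpha>1$.

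## A Proofs for Section 3

We use Talagrand's inequality in the following form (Sriperumbudur et al., 2012, Proposition B.1). Let $S=\sup_\phi|\sum_i\xi_i(\phi)|$, where the index set is countable and the processes $\xi_i$ are independent and centered. Suppose that $|\xi_i(\phi)|\le b$ and $\mathbb E\xi_i(\phi)^2\le v_i$. Then, with probability at least $1-e^{-\tau}$,

$$S\le2\,\mathbb ES+C\Big(\tau\sum_iv_i\Big)^{1/2}+C\tau b.\tag{7}$$

**Proof of Theorem 1.** We may assume that $t\le1$ and $\tau\le n$.

[Step 1] Put $K(x,y)=K_h(x,y)/\int_{\mathcal X}K_h(x,y')\,dy'$. The denominator is of order $h^d$, uniformly in $x\in\mathcal X$. Hence

$$K\le Ch^{-d},\qquad\int K(x,y)\,dx\le C,\qquad\int K(x,y)\|x-y\|^\alpha dy\le Ch^\alpha.$$

We have $\hat f_h={\rm sign}(\hat g)$ for $\hat g(x)=\hat G(K(x,\cdot))$. By (H) and $h^\alpha\le t\lambda$, there is a constant $b\ge1$ with

$$|\mathbb E\hat g-g|\le bt\lambda,\qquad\int K(x,y)p(y)\,dy\le p(x)+bt\lambda.$$

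Let $Z=\hat g-\mathbb E\hat g$, $T=\{|g|>2bt\lambda\}$ and $E=T\cap\{\hat f_h\ne f^*\}$. By (3),

$$\mathcal E(\hat f_h)\le C\varepsilon+\int_E|g|,\qquad\text{and}\qquad -f^*Z\ge|g|/2\ \text{ on }E.\tag{8}$$

[Step 2] Fix $x\in T$ and put $\sigma(x)=t\sqrt{\lambda p(x)}$. Since $p(x)\ge|g(x)|>2bt\lambda$, we have $\int K(x,y)p(y)\,dy\le2p(x)$ and $(nh^d)^{-1}\le\lambda t^2\le\sigma(x)$. By (4), $Z(x)$ has variance at most $C\sigma(x)^2$, and its summands are bounded by $C\sigma(x)$. Bernstein's inequality gives $\mathbb P(|Z(x)|>z)\le Ce^{-cz/\sigma(x)}$.

Let $W=\int_T(|Z|-|g|/16)_+$. We have $\sigma\le t\lambda$ where $p<\lambda$, and $\sigma\le tp$ elsewhere. Therefore

$$\mathbb EW\le C\int_T\sigma e^{-c|g|/\sigma}\le Ct\lambda V(\lambda)+Ct\int e^{-c\Delta/t}\,dP_X\le C\varepsilon.$$

The last step uses $\int e^{-c\Delta/t}dP_X=\int_0^\infty e^{-z}P_X(\Delta\le zt/c)\,dz\le Ct^q$. By (8), $\int_E|g|\le16W/7$, which proves the bound in expectation.

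[Step 3] Put $\rho=C_*\{\varepsilon+(\tau/n)^{(1+q)/(2+q)}\}$ and

$$S=\sup\Big\{\Big|\int_Af^*Z\Big|:\ A\subseteq T,\ \int_A|g|\le\rho\Big\}.$$

By separability of $L^1$, a countable family of sets gives the same supremum. Also $S\le\rho/16+W$.

The variable $\int_Af^*Z$ is the centered version of $\hat G(\phi_A)$, where $\phi_A(y)=\int_Af^*(x)K(x,y)\,dx$. We have $|\phi_A|\le C$, and by (2),

$$\int\phi_A^2p\le C\int_A\int K(x,y)p(y)\,dy\,dx\le CP_X(A)\le C\rho^{q/(1+q)}.$$

By (7), for a large enough constant $C_*$, with probability at least $1-e^{-\tau}$,

$$S\le\rho/8+C\varepsilon+C(\tau\rho^{q/(1+q)}/n)^{1/2}+C\tau/n<\rho/2.$$

If $\int_E|g|\ge\rho$, then some $A\subseteq E$ has $\int_A|g|=\rho$, and (8) gives $S\ge\rho/2$. Thus $\int_E|g|<\rho$ on the above event. ∎

**Proof of Corollary 1.** For (a), take $\lambda=n^{-\beta_1q/(1+q)}$. Then $t=n^{-\beta_1/(1+q)}$ and $\varepsilon\le2t^{1+q}$. Use $\tau=nt^{2+q}=h^{-d}$.

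For (b), take $\lambda=p_{\min}\wedge1$. Then $V(\lambda)=0$ and $t\asymp n^{-\alpha/(2\alpha+d)}$. This gives the bound in expectation and, with $\tau=n^{(d-\alpha q)/(2\alpha+d)}$, the case $\alpha q<d$.

Now let $\alpha q>d$. Continuity and (A3) give $p\ge p_{\min}$ on all of $\mathcal X$. If $|g(x)|\le z$ for some $x$ and some $z\in(0,1]$, then $P_X(\Delta\le Cz)\ge cz^{d/\alpha}$, and (M) forces $z\ge c$. Hence $\Delta\ge c$, and (M) holds with every exponent, for a suitable constant. Apply the bound in expectation with a sufficiently large exponent, and then Markov's inequality. ∎

## B Proofs for Sections 4.1 and 4.2

### B.1 Proof of Lemma 1

Constants in this proof depend only on $(d,k)$. Let $\mu$ be the law with density $u$. We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable VC-subgraph class with envelope $F$,

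$$\mathbb E\sup_\phi|(\mu_N-\mu)\phi|^4\le CN^{-2}\,\mathbb E(\mu_NF^2)^2,$$

where $C$ depends only on the VC index. We may assume that $N\rho\ge1$.

[Step 1] Note that $s_0\ge u+\lambda/2$ on $Q$, so $s_0$ is feasible in (5). Put $\varphi(z)=z-\log(1+z)$. For $z\ge-1/2$ we have $\varphi(z)\asymp z^2\wedge|z|$ and $|\log(1+z)|\le2\log(1+|z|)$. In particular,

$$\log^2(1+|z|)+\log^4(1+|z|)+(\sqrt{1+2z}-1)^2\le C\varphi(z).$$

Let $\Phi(w)=\int_Qs_0\varphi(w)$ and $\rho'=C'\rho$, with $C'\ge1$ chosen below. Consider the compact set

$$\mathcal W=\{w=v/s_0:\ v\in\Pi_k,\ w\ge-1/2\text{ on }Q,\ \Phi(w)\le\rho'\}.$$

The class $\{1_Q\log(1+w):w\in\mathcal W\}$ is a monotone transform of a subset of a $D$-dimensional vector space. Its VC index is therefore bounded in terms of $D$ (ibid., Lemmas 2.6.15 and 2.6.18).

By (Au), this class has an envelope $F=2\cdot1_Q\sum_{i\le D}\log(1+|w_i|)$ with $w_i\in\mathcal W$. Since $u\le s_0$, both $\mu F^2$ and $\mu F^4$ are at most $C\rho'$. Thus $\mathbb E(\mu_NF^2)^2\le C(\rho'^2+\rho'/N)\le C\rho'^2$. By Markov's inequality, the event

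$$\Omega=\Big\{\sup_{w\in\mathcal W}\big|(\mu_N-\mu)\big(1_Q\log(1+w)\big)\big|<\rho'/2\Big\}$$

has probability at least $1-C(N\rho)^{-2}$.

[Step 2] For $w\in\mathcal W$,

$$\ell(s_0(1+w))-\ell(s_0)=(\mu_N-\mu)\big(1_Q\log(1+w)\big)+\int_Q(u+\lambda-s_0)\log(1+w)-\Phi(w).$$

By the Cauchy–Schwarz inequality with weight $s_0$, the middle term is at most $(2\delta^2|Q|/\lambda)^{1/2}(C\rho')^{1/2}$. This is at most $\rho'/2$ when $C'$ is large. On $\Omega$, the left side is therefore negative whenever $\Phi(w)=\rho'$.

Let $\hat w=(\hat s/s_0-1)/2\ge-1/2$. Concavity gives $\ell(s_0(1+z\hat w))\ge\ell(s_0)$ for all $z\in[0,1]$. The map $z\mapsto\Phi(z\hat w)$ is continuous, starts at zero, and cannot reach $\rho'$ on $\Omega$. Hence, on $\Omega$,

$$H_Q^2(\hat s,s_0)=\int_Qs_0(\sqrt{1+2\hat w}-1)^2\le C\Phi(\hat w)\le C\rho'.$$

The bound in expectation follows by integrating the tail and using $H_Q^2(s_0,u+\lambda)\le\delta^2|Q|/\lambda$. ∎

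### B.2 Proof of Proposition 1

Put $a=2\pi_+p_++\lambda$ and $b=p+\lambda$, so that $a-b=g$. Let

$$\Gamma=\big|\sqrt{2\pi_+\hat s_{\rm p}}-\sqrt a\big|+\big|\sqrt{\hat s_{\rm u}}-\sqrt b\big|.$$

Since $h^\alpha/\lambda\asymp t\to0$, Lemma 1 applies to both samples for large $n$, with $\delta=Bh^\alpha/2$. Summing over cubes gives

$$\mathbb E\int\Gamma^2\le C\big(h^{2\alpha}/\lambda+h^{-d}/n\big)\le Ct^{2+q}.$$

Where $\hat f_{\rm pl}\ne f^*$, we have $|\sqrt a-\sqrt b|\le\Gamma$, and hence $g^2\le2(a+b)\Gamma^2\le6(p+\lambda)\Gamma^2$. If also $|g|>t(p+\lambda)$, then $|g|\le6\Gamma^2/t$. By (3),

$$\mathbb E\,\mathcal E(\hat f_{\rm pl})\le Ct^{1+q}+2t\lambda+\frac6t\,\mathbb E\int\Gamma^2\le Ct^{1+q}.\qquad∎$$

### B.3 Proof of Lemma 2

Constants in this proof may depend on $P$. Let $U$ be a component of $\{p>0\}$; it is relatively open in $\mathcal X$. By (M), $U\cap\{g=0\}$ is Lebesgue null. So the relative closures of $U\cap\{g>0\}$ and $U\cap\{g<0\}$ cover $U$.

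Suppose that both are nonempty. By connectedness they share a point. That point has a convex relative neighborhood on which $p\ge c$. The neighborhood contains a ball on which $g>0$, and a translate of this ball, by some vector $v$, on which $g<0$.

Every segment $[y,y+v]$ starting in the first ball contains a zero of $g$. Since $g$ is $(\alpha\wedge1)$-Hölder, for small $t$ we have $\Delta\le t$ on a part of the segment of length at least $ct^{q_*}$. Integrating over a cross-section of the ball orthogonal to $v$ gives $P_X(\Delta\le t)\ge ct^{q_*}$. This contradicts (M) as $t\to0$. ∎

### B.4 Proof of Lemma 3

Constants in this proof depend only on $(d,k)$.

(a) A subset of $\mathbb R^d$ defined by boundedly many polynomial inequalities of bounded degree has boundedly many connected components, each of them semialgebraic (van den Dries, 1998, Chapter 3). This gives $M$.

Equivalence of norms on $\Pi_k$ and rescaling give, for $v\in\Pi_k$,

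$$\sup_Q|v|\le\frac C{|Q|}\int_Q|v|,\qquad\sup_Q\|\nabla v\|\le\frac C{r_Q}\sup_Q|v|.$$

Let $\Lambda=\sup_Q\hat s$. By the second inequality, $\hat s\ge\Lambda/2$ on some dyadic subcube of side $2^{-m}r_Q$, for a fixed $m\ge1$.

With $H=H_Q(\hat s+v_i,\hat s)$, the Cauchy–Schwarz inequality gives $\int_Q|v_i|\le H(2\sqrt{\Lambda|Q|}+H)$. Hence $\sup_Q|v_i|\le C(\sqrt{\lambda\Lambda}+\lambda)$. If $C_2$ is large and $\Lambda\ge C_2\lambda$, the subcube therefore lies in $A_Q$.

(b) Let $s_0$ be the approximating polynomial plus $\lambda$, so that $p+\lambda/2\le s_0\le p+3\lambda/2$ on $Q$. Apply Lemma 1 with $\rho=\lambda|Q|$. It gives $s_0-\hat s\in\mathcal K_Q$, except with probability at most $1\wedge C_1(N\rho)^{-2}\le\sqrt{C_1}/(N\rho)$. Assume that this inclusion holds.

On $A_Q$ we have $|s_0-\hat s|\le\sum_i|v_i|\le\hat s/2$. Thus $s_0>3\lambda/2$, and so $p>0$. Moreover,

$$P_X(Q\setminus A_Q)\le\int_{Q\setminus A_Q}s_0\le2\int_{Q\setminus A_Q}\hat s+2C_1\lambda|Q|.$$

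At a point of $Q\setminus A_Q$, either $\hat s\le(C_2\vee3)\lambda$, or $2D|v_i|>\hat s$ for some $i$. In the second case $\hat s\le C(\sqrt{\hat s+v_i}-\sqrt{\hat s})^2$. Since each $v_i$ belongs to $\mathcal K_Q$, the last integral is at most $C\lambda|Q|$. ∎

### B.5 Proof of Proposition 2

Call a cube of level at most $J$ *good* if (6) holds for it, and *bad* otherwise. Declare all cubes of level $J+1$ bad. A cube is *clean* if it and all its ancestors are good, and *active* if it has a cell.

By Lemma 3, a cube $Q$ of level at most $J$ is bad with probability at most $C/(nr_Q^{\alpha+d})$. Put $U_Q=Q\setminus\bigcup_{Q'\supsetneq Q}A_{Q'}$. If $Q$ is the root or has a good parent, then $P_X(U_Q)\le Cr_Q^{\alpha+d}$.

[Step 1] Consider a point that lies in no cell of a clean cube. Let $Q$ be the largest bad cube containing it. All strict ancestors of $Q$ are clean, so the point belongs to $U_Q$. The expected $P_X$-measure of all such points is therefore at most

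$$\sum_{j\le J}2^{jd}\,\frac Cn+C2^{-J\alpha}\le Cn^{-\beta_2}.$$

Since $|g|\le p$, this also bounds their contribution to the expected excess risk. Note that $\beta_2\ge\beta$, because $\beta_3<\beta_2$ when $\alpha>d$.

[Step 2] We claim that

$$\sum_{Q\text{ active}}|Q|\le m2^{md}.\tag{9}$$

For active $Q$, choose a dyadic cube $Q^*\subseteq A_Q$ of side $2^{-m}r_Q$. Suppose that $Q_1^*$ and $Q_2^*$ intersect, and that $Q_2$ lies at least $m$ levels below $Q_1$. Then $Q_2\subseteq Q_1^*\subseteq A_{Q_1}$, which is impossible for an active $Q_2$. So each point belongs to at most $m$ of the cubes $Q^*$, and (9) follows.

[Step 3] Condition on the data used to build the cells. Let $S$ be a cell of a clean cube $Q$, and put $\gamma_S=\int_S|g|$. The cell lies in a connected subset of $\{p>0\}$, so Lemma 2 gives $|\int_Sg|=\gamma_S$. A correct vote costs nothing, and a wrong vote costs $\gamma_S$. By (4) and Chebyshev's inequality, the expected cost is at most

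$$\min\Big\{\gamma_S,\frac{CP_X(S)}{n\gamma_S}\Big\}\le C\sqrt{\frac{P_X(S)}n}\le C|Q|\sqrt{\frac{r_Q^{\alpha-d}}n}.\tag{10}$$

The last step uses $S\subseteq U_Q$. Each cube has at most $M$ cells. If $\alpha\le d$, then (9) and (10) bound the total cost by $C(2^{J(d-\alpha)}/n)^{1/2}\le Cn^{-\beta_2}$, as required.

[Step 4] Let $\alpha>d$. Put $t=n^{-\beta_3/(1+q)}$ and $r=t^{q/\alpha}$, so that $r^{-d}/n=t^{2+q}$. Divide the cells of clean cubes into three groups.

- *Cells with $r_Q\le r$.* By (9) and (10), they cost at most $C(r^{\alpha-d}/n)^{1/2}=Ct^{1+q}$.
- *Cells with $r_Q>r$ and $\gamma_S>tP_X(S)$.* There are at most $Cr^{-d}$ of them, and each costs at most $C/(nt)$. Their total is at most $Ct^{1+q}$.
- *The remaining cells.* Their union $U$ satisfies $\int_U|g|\le tP_X(U)$. By (2), $\int_U|g|\le Ct^{1+q}$.

Since $t^{1+q}=n^{-\beta_3}$, the proof is complete. ∎

## C Proof of Theorem 2

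### C.1 Upper bound

For large $n$, one of the candidates satisfies the conditions of Proposition 1 if $q\le q_*$, or of Proposition 2 if $q>q_*$. In the second case, choose $2^i\in[B,2B]$ and $a\in[\alpha-1/m_n,\alpha]$. Then $2^{j\alpha}\lambda_j\in[B,4B]$ for all $j\le m_n$. The number of candidates is $M_n\le Cm_n^5$.

Condition on the training halves. The selected classifier minimizes

$$\hat{\mathcal E}(f)=\hat G(\{f^*=1\})-\hat G(\{f=1\}).$$

By (4) and (2), this variable has mean $\mathcal E(f)$ and variance at most $C\mathcal E(f)^{q/(1+q)}/n$. Put $z=(\tau+\log M_n)/n$. We apply Bernstein's inequality, a union bound and Young's inequality. With probability at least $1-2e^{-\tau}$, all candidates satisfy

$$|\hat{\mathcal E}(f)-\mathcal E(f)|\le C\sqrt{z\,\mathcal E(f)^{q/(1+q)}}+Cz\le\tfrac12\mathcal E(f)+C\big(z^{(1+q)/(2+q)}+z\big).$$

Integrating over $\tau$ and then over the training data gives

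$$\mathbb E\,\mathcal E(\hat f_{\rm ad})\le Cn^{-\beta}+C\Big(\frac{1+\log M_n}n\Big)^{(1+q)/(2+q)}.$$

In each case of (1), $\beta<(1+q)/(2+q)$. So the second term is at most $Cn^{-\beta}$. ∎

### C.2 Lower bound

The minimax risk is nonincreasing in both sample sizes, so it suffices to treat large $n$. The construction has three parameters: a small $h>0$, $\lambda\in(0,1]$ and $t\in(0,1/4]$.

[Step 1] Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that has compact support in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Fix $\kappa\in(0,\frac18]$ with $\kappa\|\partial_1\psi\|_\infty\le\frac12$.

Choose $2\nu$ distinct cubes $I_i=h(z_i+[-\frac12,\frac12)^d)$ inside $[\frac13,\frac23]^d$, with $z_i\in\mathbb Z^d$ and $\nu\ge ch^{-d}$. Let $\psi_i(x)=\psi(x/h-z_i)$. For $\sigma\in\{\pm1\}^\nu$, put $\epsilon_{2j-1}=\sigma_j$ and $\epsilon_{2j}=-\sigma_j$. We use two designs.

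- *Ripples*, for $q\le q_*$. Let $\Psi$ be a fixed smooth function with values in $[0,1]$, supported in $[\frac14,\frac34]^d$ and equal to one on $[\frac13,\frac23]^d$. Put
$$w_\sigma(x)=\theta\Big(\frac{x_1}h+\kappa\sum_i\epsilon_i\psi_i(x)\Big),\qquad\theta(z)={\rm sign}(\sin2\pi z)\,|\sin2\pi z|^{1/q_*}.$$
- *Islands*, for any $q$. Put $\Psi=\sum_i\psi_i$ and $w_\sigma=\sum_i\epsilon_i1_{I_i}$.

Both designs have the following four properties.

(i) Changing $\sigma_j$ changes $w_\sigma$ only on $I_{2j-1}\cup I_{2j}$, and leaves $\int\Psi w_\sigma$ unchanged. Indeed, on $I_i$ the function $\Psi w_\sigma$ depends only on $\epsilon_i$ and $y=x/h-z_i$, and each pair of cubes carries both signs.

(ii) Let $I_i'\subseteq I_i$ be the set where $y\in[-\frac14,\frac14]^d$ and $|y_1|\le\kappa/2$. On $I_i'$ we have $\Psi=1$ and $\epsilon_iw_\sigma\ge c$. For ripples, this holds because $w_\sigma=\theta(y_1+\kappa\epsilon_i)$ there.

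(iii) The $\alpha$-Hölder norm of $\Psi w_\sigma$ is at most $Ch^{-\alpha}$. That of $\Psi$ is at most $C$ for ripples and $Ch^{-\alpha}$ for islands. This follows by rescaling, since $\theta$ is $\alpha$-Hölder for $\alpha\le1$ and smooth for $\alpha\ge1$.

(iv) For all $u>0$, we have $|\{\Psi>0,\ |w_\sigma|\le u\}|\le Cu^q$. Only $u<1$ needs an argument, and for islands the set is then empty. For ripples, the argument of $\theta$ must lie within $Cu^{q_*}$ of $\frac12\mathbb Z$. Its derivative in $x_1$ lies in $[\frac1{2h},\frac3{2h}]$. So each line in the $x_1$ direction meets the set within at most $C/h$ intervals, each of length at most $Chu^{q_*}$. Finally, $u^{q_*}\le u^q$.

[Step 2] For a small constant $c_0>0$, define

$$(a_\sigma,b_\sigma)=\begin{cases}c_0\lambda\Psi\cdot(1+tw_\sigma,\ 1-tw_\sigma)&\text{if }n_{\rm p}\le n_{\rm u},\\ c_0\lambda\Psi\cdot(1,\ 1-2tw_\sigma)&\text{if }n_{\rm p}>n_{\rm u}.\end{cases}$$

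Fix smooth probability densities $\omega_+,\omega_-$ with disjoint compact supports in $(0,\frac14)^d$. Define $P_\sigma$ by

$$\pi_+p_+=a_\sigma+\Big(\pi_+-\int a_\sigma\Big)\omega_+,\qquad p-\pi_+p_+=b_\sigma+\Big(1-\pi_+-\int b_\sigma\Big)\omega_-.$$

For small $c_0$, this is a distribution with prior $\pi_+$. By (i), the coefficients of $\omega_\pm$ do not depend on $\sigma$. Suppose that

$$\lambda\le t^q,\qquad n\lambda t^2h^d\le1,\qquad h^\alpha\ge\begin{cases}\lambda t&\text{for ripples},\\ \lambda&\text{for islands}.\end{cases}\tag{11}$$

Let $L_0$ be one plus the sum of the Hölder norms of $\omega_\pm$. By (iii), condition (H) holds for $L\ge L_0$ and small $c_0$, even on all of $\mathbb R^d$.

On $\{\Psi>0\}$ we have $g=2c_0\lambda t\Psi w_\sigma$ and $p\le\frac52c_0\lambda\Psi$, so $\Delta\ge t|w_\sigma|/2$. Elsewhere $\Delta=1$ almost surely. By (iv), for $z<1$ and small $c_0$,

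$$P_X(\Delta\le z)\le Cc_0\lambda(2z/t)^q\le z^q.$$

Thus $P_\sigma\in\mathcal P(\alpha,q)$.

[Step 3] If $n_{\rm p}\le n_{\rm u}$, then $p$ does not depend on $\sigma$. Otherwise $p_+$ does not. So only one sample, of size $n$, carries information about $\sigma$.

Changing one coordinate of $\sigma$ changes the density of that sample on two cubes. There the change is at most $C\lambda t\Psi$, and the density is at least $c\lambda\Psi$. The $\chi^2$ divergence per observation is therefore at most $C\lambda t^2h^d$. By (11), the Kullback–Leibler divergence between the two laws of the data is at most a constant $C$. The two error probabilities of any test between them sum to at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6).

For $x\in I_{2j-1}'$, property (ii) gives $f^*(x)=\sigma_j$ and $|g(x)|\ge c\lambda t$. Regard $\hat f(x)$ as a test of $\sigma_j$. Averaging over $\sigma$ and integrating over $x$ yields

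$$\max_\sigma\mathbb E_\sigma\,\mathcal E(\hat f)\ge c\,\nu h^d\lambda t\ge c\lambda t.$$

[Step 4] For large $n$, each of the following choices has $h$ small and $t\le1/4$, and satisfies (11).

| Regime | Design | $t$ | $\lambda$ | $h^\alpha$ | $\lambda t$ |
|---|---|---|---|---|---|
| $q\le q_*$ | ripples | $n^{-\beta_1/(1+q)}$ | $t^q$ | $\lambda t$ | $n^{-\beta_1}$ |
| $q>q_*,\ \alpha\le d$ | islands | $1/4$ | $n^{-\beta_2}$ | $\lambda$ | $n^{-\beta_2}/4$ |
| $q>q_*,\ \alpha>d$ | islands | $n^{-\beta_3/(1+q)}$ | $t^q$ | $\lambda$ | $n^{-\beta_3}$ |

This proves the lower bound in all three regimes. ∎
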